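# Minimizing Metropolis-Hastings Diffusion Distance via Rearrangement

Claude

*Autonomous unpublished manuscript*

## Abstract

The diffusion distance of Weighill and Williams counts the Metropolis-Hastings steps needed to bring a distribution $f$ on a graph within $\epsilon$ of uniform. We ask how small it can be made by permuting the values of $f$: in effect, whether every graph has a checkerboard. Suppose that $f$ is uniform on half of the nodes, the maximum degree is $D$, and error is measured in $\ell_1$. We prove that some arrangement has diffusion distance $O(D\epsilon^{-1}\sqrt{\log(1/\epsilon)})$, whatever the size and shape of the graph. The corresponding guarantee for a random arrangement is $O(D\epsilon^{-4})$. Our bound extends to all data whose average and maximum deviations from uniformity are comparable. We then show that the exponent $1$ is optimal among bounded-degree graphs. For each odd $D\ge5$ there are arbitrarily large planar graphs on which every arrangement needs $\epsilon^{-1+2/(D-1)+o(1)}$ steps. The same arguments determine the best universal error exponent for one-bit quantization of graph signals. Second-order noise shaping is possible on every connected graph, up to a logarithmic factor, and no higher order is possible in general.

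## 1 Introduction

A measure of spatial clustering is easier to interpret once its range is known. For Moran's $I$, the bottom of the range is associated with alternating patterns such as the checkerboard. On an irregular graph there is no obvious analogue of this pattern, and the geometry may force every arrangement of the data to look somewhat clustered.

Weighill and Williams [18] recently proposed measuring clustering by the time that a distribution takes to become nearly uniform under a Metropolis-Hastings chain. They compare this *diffusion distance* with its values under permutations of the data, and they bound the right tail of the resulting null distribution. In this paper we study the left endpoint of that distribution. Given a graph and a list of values, how quickly can the best arrangement of those values equilibrate?

We begin with upper bounds, stated in terms of a normalized tolerance $\eta$ and the maximum degree $D$. A random arrangement equilibrates in $O(D\eta^{-4})$ steps. Balancing the values along a spanning tree gives $O(D\eta^{-2})$, and for sparse data this exponent is sharp. Our main upper bound (Theorem 3.7) is

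$$O\big(D\eta^{-1}\sqrt{\log(1/\eta)}\big)$$

for data that are not sparse, with no assumption of expansion, regularity or volume growth. Its key ingredient is a fact about electrical networks: any $b$ localized neutral charge distributions have a unit linear combination whose potential has mean square $O(1/b)$.

On a line, binary patterns can suppress low frequencies faster than any power, so one might expect further improvements. We show that the exponent cannot be lowered (Theorem 4.1). On certain trees, every subtree has a surplus or a deficit for reasons of parity. A surplus persists along a descending path, and its accumulated effect is more than the nodes below can offset. We close by translating both bounds into the language of one-bit quantization (Theorem 5.1).

### 1.1 Related work

**Extreme values of spatial statistics.** The range of Moran's $I$ over all real data is an eigenvalue problem [4, 6]. Our problem is discrete, since the values are prescribed and only their positions vary. The bounds in [18] concern a given or a random arrangement.

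**Rapidly equilibrating distributions.** Steinerberger and Thomas [16] construct measures on at most $\ell$ nodes of a regular graph that are orthogonal to the $\ell-1$ slowest nonconstant modes. They choose the weights freely, and exact designs with equal weights often fail to exist [2]. Closest to our question, Wang and Torquato [17] relate the relaxation of a binary field on a graph to its low-frequency spectrum, and find rapidly relaxing fields on several graph families by simulated annealing. We determine the decay exponent that can be guaranteed on all graphs.

**One-bit quantization.** Daubechies and DeVore [3] constructed one-bit schemes of every order on the line, and Güntürk [9] obtained exponential accuracy. On general graphs, the guarantees of Krahmer et al. [11] use a growing number of bits. Maly and Veselovska [15] give a one-bit guarantee. For a bounded signal and a filter that keeps $r$ eigenvectors of the normalized Laplacian, their argument bounds the error by $O(\sqrt r)$. On an $N$-cycle with eigenvalue cutoff $\delta$, this is of order $\delta^{1/4}\sqrt N$. For signals bounded away from the ends of the quantizer's range, we obtain $O(\delta\sqrt{N\log(1/\delta)})$ on the nonconstant modes of the combinatorial Laplacian of every connected graph. We also show that this power of $\delta$ is optimal.

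**Rounding methods.** The martingale walk in a cube that we use is standard. It goes back to Beck and Fiala [1] and, in randomized form, to Deville and Tillé [5]. See Larsen [12] for the use of spectral information to steer such a walk. The idea that a random walk meets few marked sites before it hits a random sample of them appears in work on dynamic Schur complements [7]. We use it to bound potentials.

### 1.2 Limitations

For a fixed odd $D\ge5$, we locate the worst-case exponent only in the interval $[1-2/(D-1),\,1]$. Thus $1$ is the least exponent valid for every degree bound, but a particular degree bound may admit a smaller one. We do not know whether the logarithmic factor is necessary. Our constants are not optimized. The graphs in the lower bound are nearly trees, and census graphs may behave better.

## 2 Preliminaries

We use row vectors, and $\|\cdot\|$ denotes the Euclidean norm. The letter $C$ denotes a constant that may change from line to line and depends only on its subscripts.

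### 2.1 Diffusion distance

Unless stated otherwise, $G=(V,E)$ is connected and non-bipartite, as in [18]. It has $N$ nodes and maximum degree $D$, and $\tau$ is the uniform distribution. The Metropolis-Hastings matrix has entries $P_{vw}=1/\max(\deg v,\deg w)$ on edges, with the remaining probability on the diagonal. For a probability vector $f$,

$$\mathsf{diff}_{p,\epsilon}(f\to\tau)=\min\{n\ge0:\|fP^n-\tau\|_p<\epsilon\}.$$

We take $1\le p\le2$, which covers both norms used in the experiments of [18]. Since $P$ is symmetric and stochastic, it is a contraction in each $\ell_p$.

### 2.2 Networks

A *network* is a set of $M\ge 2$ nodes with symmetric conductances $c_{xy}\ge0$, such that the pairs with $c_{xy}\ge1$ form a connected graph. Distances and spanning trees refer to this graph. In particular, effective resistance is at most distance. We refer to [14] for standard facts about electrical networks.

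The Laplacian is given by $(uL)(x)=\sum_y c_{xy}(u(x)-u(y))$. Its eigenvalues are $0=\lambda_0<\lambda_1\le\dots\le\lambda_{M-1}$, with orthonormal eigenvectors $\psi_k$. Let $\Pi_\delta$ be the spectral projection onto $[0,\delta]$, and let $r(\delta)$ count the eigenvalues in $(0,\delta]$. Estimates of the following type are well known [13].

**Lemma 2.1 (Counting slow modes).** *Every network satisfies $r(\delta)\le5M\sqrt\delta$.*

*Proof.* Fix $1\le k<M$. Walk around a spanning tree, using each edge twice, and cut the walk into at most $k$ arcs of at most $\ell=\lceil2M/k\rceil\le3M/k$ steps. If $u$ vanishes at the start of every arc, then Cauchy–Schwarz along the arcs gives $\|u\|^2\le2\ell^2\langle u,uL\rangle$. By the min-max principle, $\lambda_k\ge k^2/(18M^2)$. ∎

### 2.3 Two ordering theorems

We use the following classical results.

- **Steinitz lemma** [8]. Vectors in $\mathbb R^s$ that sum to zero and have $\ell_\infty$ norm at most $1$ can be ordered so that every partial sum has $\ell_\infty$ norm at most $s$.
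- **Sekanina–Karaganis theorem** [10]. The nodes of a finite connected graph can be listed so that consecutive nodes are at distance at most $3$.

### 2.4 The double cover

Eigenvalues of $P$ near $-1$ also slow convergence. To treat both ends of the spectrum together, form a network on $V\times\{0,1\}$ with conductance $DP_{vw}$ between $(v,0)$ and $(w,1)$. Edges of $G$ give conductances at least $1$, and these connect the network because $G$ is connected and non-bipartite. We call this network the *double cover*. We identify $V$ with $V\times\{0\}$ and extend vectors on $V$ by zero.

**Lemma 2.2.** *Let $L$ be the Laplacian of the double cover. For every $z\in\mathbb R^V$,*

$$\|zP^n\|^2\le2\|ze^{-(n/D)L}\|^2.$$

*Moreover, $V$ can be listed so that consecutive nodes are at distance at most $6$ in the double cover.*

*Proof.* A unit eigenvector $\psi$ of $P$ with eigenvalue $\theta$ gives unit eigenvectors $(\psi,\pm\psi)/\sqrt2$ of $L$, with eigenvalues $D(1\mp\theta)$. The coefficient of $z$ on each is $\langle z,\psi\rangle/\sqrt2$. The inequality follows from $\theta^{2n}\le e^{-2n(1-|\theta|)}$.

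For the listing, join two nodes of $G$ when they have a common neighbor. This graph is connected, and adjacent nodes in it are at distance $2$ in the double cover. Apply the Sekanina–Karaganis theorem to it. ∎

## 3 Minimal diffusion distance

Write $f_\pi$ for the rearrangement of $f$ by a permutation $\pi$ of $V$.

**Definition 3.1 (Minimal diffusion distance).** For $f\ne\tau$, let

$$\mathsf{mindiff}_{p,\epsilon}(f)=\min_\pi\ \mathsf{diff}_{p,\epsilon}(f_\pi\to\tau).$$

The *normalized deviation*, *spread* and *normalized tolerance* are

$$z=\frac{f-\tau}{\|f-\tau\|_\infty},\qquad \kappa(f)=\frac{\|z\|_1}{N},\qquad \eta=\frac{\epsilon}{N^{1/p}\|f-\tau\|_\infty}.$$

If $f$ is uniform on half of the nodes, then $z$ is a vector of signs and $\kappa(f)=1$. If also $p=1$, then $\eta=\epsilon$. In general, Hölder's inequality gives

$$\|z_\pi P^n\|^2<\eta^2N\quad\Longrightarrow\quad\mathsf{diff}_{p,\epsilon}(f_\pi\to\tau)\le n.\tag{1}$$

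We assume throughout that $\eta\le1/2$.

**Remark 3.2 (The permutation null).** For uniformly random $\pi$, the first-moment formula in [18, Theorem 4.1] and Lemma 2.1 for the double cover give

$$\mathbb E\|z_\pi P^n\|^2=\|z\|^2\,\frac{\operatorname{tr}(P^{2n})-1}{N-1}\le CN\sqrt{D/n}.$$

A random arrangement therefore has diffusion distance $O(D\eta^{-4})$ with probability at least $3/4$. The mean-square rate $n^{-1/2}$ is attained on long odd cycles, where $\operatorname{tr}(P^{2n})$ has order $N/\sqrt n$.

A first improvement comes from balancing partial sums.

**Proposition 3.3 (Arbitrary data).** *Every $f\ne\tau$ satisfies $\mathsf{mindiff}_{p,\epsilon}(f)\le\lceil3D\eta^{-2}\rceil$. The exponent $2$ is sharp, even on cycles.*

*Proof.* Root a spanning tree of the double cover and list $V$ in depth-first order. By the Steinitz lemma, we can place the values of $z$ along this list with all partial sums in $[-1,1]$. The nodes of $V$ below any tree edge form an interval of the list. Hence the tree flow with divergence $z_\pi$ has absolute value at most $2$ on each edge, and energy at most $8N$. Thomson's principle gives $\langle z_\pi,z_\pi L^+\rangle\le8N$, where $L^+$ is the pseudoinverse. Since $\lambda e^{-2t\lambda}\le1/(2et)$, Lemma 2.2 yields $\|z_\pi P^n\|^2<3DN/n$. Now apply (1).

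For sharpness, let $\ell\ge5$ divide the length $N$ of an odd cycle, and let $f$ be uniform on any $N/\ell$ nodes. At most $N/2$ nodes lie at distance less than $\ell/8$ from its support. For $n\le\ell^2/256$, Chebyshev's inequality shows that $fP^n$ gives these nodes mass at least $3/4$. Thus $\mathsf{mindiff}_{1,1/2}(f)>\ell^2/256$, while $\eta=1/(2\ell-2)$. ∎

The spread in this example tends to zero. We next show that the exponent is halved when the spread is bounded below.

### 3.1 Rounding local vectors

In this subsection we work on an arbitrary network, and $K$ is a positive integer.

**Definition 3.4 (Local vectors).** A vector $g$ is *$K$-local* if its entries sum to zero, $\|g\|_1\le K$, and it is supported in a set of at most $K$ nodes with diameter at most $K$. A random vector is *$K$-local* if it has mean zero and takes at most $K$ values, all of them $K$-local with a common such set.

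**Lemma 3.5 (A combination with small potential).** *Let $g_1,\dots,g_b$ be $K$-local vectors. There is a unit vector $\alpha\in\mathbb R^b$ such that $g=\sum_i\alpha_ig_i$ satisfies, for every $\delta>0$,*

$$\|g\Pi_\delta\|^2\le16K^5\min\Big(\delta,\ \frac{\delta^2M}{b}\Big),$$

*and $g\Pi_\delta=0$ whenever $b\ge4r(\delta)$.*

*Proof.* **Grounding a random sample.** Fix a node $o$, and choose a uniformly random set of $k=\lfloor b/(4K)\rfloor$ indices. Let $Z$ consist of $o$ and the supports of the chosen vectors. For every $i$, let $u_i$ be the solution of

$$u_i=0\ \text{ on }Z,\qquad u_iL=g_i\ \text{ off }Z.$$

We claim that $\|u_i\|_\infty\le K^2$. Write $g_i$ as a nonnegative combination of dipoles $\mathbf 1_x-\mathbf 1_y$, with $x,y$ in its support and total coefficient at most $K$. The solution for one dipole is the voltage of a unit current from $x$ to $y$ after $Z$ is contracted to a point. This voltage takes the value zero, and its oscillation is an effective resistance, which is at most $K$. The claim follows by linearity.

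Run the random walk of the network from a node $w$. Let $T_i$ and $T_Z$ be its hitting times of $\operatorname{supp}g_i$ and of $Z$. Since $u_i$ is harmonic outside these two sets,

$$|u_i(w)|\le K^2\,\mathbb P_w(T_i<T_Z).$$

Fix a trajectory and order the indices by $T_i$, breaking ties by index. Every $i$ with $T_i<T_Z$ precedes all the chosen indices. Averaged over the sample, the number of indices preceding all the chosen ones is $(b-k)/(k+1)\le4K$. Summing over $w$, we can therefore fix a sample for which

$$\sum_i\|u_i\|^2\le K^4\sum_w\sum_i\mathbb P_w(T_i<T_Z)\le4K^5M.\tag{2}$$

Because $u_i$ vanishes on $Z$, we also have

$$\langle u_i,u_iL\rangle=\langle u_i,g_i\rangle\le K^3.\tag{3}$$

**Removing the ground.** Write $u_\alpha=\sum_i\alpha_iu_i$ and $g_\alpha=\sum_i\alpha_ig_i$. Let $W\subseteq\mathbb R^b$ be the subspace defined by

- $u_\alpha L=g_\alpha$ on $Z\setminus\{o\}$;
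- $\langle g_\alpha,\psi_j\rangle=0$ for $1\le j\le\min(b/4,M-1)$.

Each line imposes at most $b/4$ conditions, so $\dim W\ge b/2$. For $\alpha\in W$, the equation $u_\alpha L=g_\alpha$ holds off $o$. It holds at $o$ as well, since both sides sum to zero.

By (2) and (3), the positive semidefinite form

$$Q(\alpha)=\frac{\|u_\alpha\|^2}{4K^5M}+\frac{\langle u_\alpha,u_\alpha L\rangle}{K^3b}$$

has trace at most $2$. Hence some unit vector $\alpha\in W$ has $Q(\alpha)\le4/b$. For $g=g_\alpha=u_\alpha L$, we obtain

$$\|g\Pi_\delta\|^2\le\delta^2\|u_\alpha\|^2\le\frac{16K^5\delta^2M}{b},\qquad \|g\Pi_\delta\|^2\le\delta\langle u_\alpha,u_\alpha L\rangle\le4K^3\delta.$$

The last assertion follows from the orthogonality conditions and the fact that $g$ sums to zero. ∎

**Theorem 3.6 (Coupling local vectors).** *Any finite family of $K$-local random vectors has a coupling whose sum $\xi$ satisfies, for all $\delta,t>0$,*

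$$\mathbb E\|\xi\Pi_\delta\|^2\le C_K\,\delta^2M\log\Big(1+\frac{r(\delta)}{\delta M}\Big),\tag{4}$$

$$\mathbb E\|\xi e^{-tL}\|^2\le C_K\,M\,\frac{\log(2+t)}{t^2}.\tag{5}$$

*Proof.* **Binary choices.** First let $g_1,\dots,g_b$ be $K$-local and let $x^0\in[0,1]^b$. We construct a random $s\in\{0,1\}^b$ with mean $x^0$ such that $\xi=\sum_i(s_i-x_i^0)g_i$ satisfies (4).

Start at $x^0$. At the current point $x$, let $B=\{i:0<x_i<1\}$, and take the vector $\alpha\in\mathbb R^B$ given by Lemma 3.5 for $(g_i)_{i\in B}$. The line through $x$ in direction $\alpha$ meets the cube in a segment with $x$ in its interior. Move to one of the two endpoints, with probabilities that make the expected step zero. Each step shrinks $B$, so this martingale reaches a vertex $s$ in at most $b$ steps.

Let $\beta\in\{1,2,4,\dots\}$. From the first time that $|B|<2\beta$, the remaining displacement has conditional mean square $\sum_ix_i(1-x_i)\le\beta/2$. Martingale increments are orthogonal, so the steps taken while $\beta\le|B|<2\beta$ have expected total squared length at most $\beta/2$. Using orthogonality again, Lemma 3.5 gives

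$$\mathbb E\|\xi\Pi_\delta\|^2\le8K^5\delta^2M\sum_{\beta<4r(\delta)}\min\Big(\frac{\beta}{\delta M},1\Big).$$

If $r(\delta)\le\delta M$, the sum is at most $8r(\delta)/(\delta M)$. Otherwise it is at most $5+\log_2(r(\delta)/(\delta M))$. Both cases give (4).

**General choices.** Number the values of each random vector $\xi_i$, and proceed in $K$ rounds. In round $\ell$, decide whether each undecided $\xi_i$ takes its $\ell$th value. Let $x_i^0$ be the probability of this value given that the earlier ones are excluded. Let $g_i$ be this value minus the conditional mean of the later values, with $g_i=0$ if there are none. Then $g_i$ is $2K$-local, and the decision $s_i$ changes the conditional mean of $\xi_i$ by $(s_i-x_i^0)g_i$.

Make all the decisions in a round by the binary construction. Since $s_i$ has conditional mean $x_i^0$ given the previous rounds, each $\xi_i$ has the required law. The increments of different rounds are orthogonal, so summing their bounds proves (4).

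**Heat flow.** By Lemma 2.1, the right side of (4) is at most $C_K\delta^2M\log(2+1/\delta)$. Substitute this into the spectral identity

$$\|\xi e^{-tL}\|^2=\int_0^\infty2te^{-2t\delta}\,\|\xi\Pi_\delta\|^2\,d\delta.$$

Setting $a=t\delta$ and using $\log(2+t/a)\le\log(2+t)+\log(1+1/a)$ gives (5). ∎

### 3.2 A universal upper bound

**Theorem 3.7 (Fast rearrangements).** *Suppose $\kappa(f)\ge\kappa>0$. There is a random permutation $\pi$ such that, for every $n\ge1$,*

$$\frac1N\,\mathbb E\|z_\pi P^n\|^2\le C_\kappa\Big(\frac Dn\Big)^2\log\Big(2+\frac nD\Big).\tag{6}$$

*Consequently,*

$$\mathsf{mindiff}_{p,\epsilon}(f)\le C_\kappa\,\frac D\eta\sqrt{\log(1/\eta)}.$$

*Proof.* Put $q=\lceil6/\kappa\rceil$ and $m=\lceil4(2q+6)/\kappa\rceil$. List $V$ as in Lemma 2.2, and cut the list into consecutive blocks $B_1,\dots,B_k$ with sizes in $[m,2m)$. If $N<m$, use a single block and go directly to the step of rearranging within blocks. Let $\tau_i$ be the uniform distribution on $B_i$. Two consecutive blocks contain at most $4m$ nodes and have diameter at most $K=24m$ in the double cover.

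**Initial placement.** Call a value of $z$ *high* if it is at least $\kappa/4$, and *low* if it is at most $-\kappa/4$. The positive entries of $z$ sum to at least $\kappa N/2$, and each is at most $1$. Hence the proportion $\rho_+$ of high values is at least $\kappa/4$. The same holds for the proportion $\rho_-$ of low values.

Apply the Steinitz lemma to the vectors

$$\big(z_a,\ \mathbf 1[z_a\text{ is high}]-\rho_+,\ \mathbf 1[z_a\text{ is low}]-\rho_-\big)\in\mathbb R^3,$$

and place the values along the list in the resulting order. The sum $F_i$ over the first $i$ blocks satisfies $|F_i|\le3$. Each block contains at least $\kappa m/4-6\ge2q$ high values and at least $2q$ low values. Reserve $q$ of each kind for its left boundary and another $q$ of each kind for its right boundary.

**Exchanges between blocks.** Let $1\le i<k$. If $F_i\ge0$, consider exchanging the $q$ reserved high values of $B_i$ with the $q$ reserved low values of $B_{i+1}$. If $F_i<0$, interchange the roles of high and low. The exchange moves $F_i$ by an amount between $q\kappa/2\ge3$ and $2q$, in the direction that reaches or crosses zero. It affects no other $F_j$, and different exchanges involve disjoint positions.

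We can therefore assign a probability to each exchange so that the resulting sum $F_i'$ has mean zero. The random vectors $F_i'(\tau_i-\tau_{i+1})$ are $K$-local. Couple them by Theorem 3.6, and perform the corresponding exchanges. With $F_0'=F_k'=0$, the vector of block averages of the new arrangement is

$$\bar z=\sum_{i=1}^k(F_i'-F_{i-1}')\tau_i=\sum_{i=1}^{k-1}F_i'(\tau_i-\tau_{i+1}).$$

Thus $\bar z$ satisfies (5).

**Rearranging within blocks.** Condition on the exchanges. Apply a uniformly random cyclic shift to the values in $B_i$, and subtract their average. This gives a $K$-local random vector supported in $B_i$. Couple these vectors by Theorem 3.6, and let $\xi$ be their sum. Then $\bar z+\xi=z_\pi$ for a permutation $\pi$, and both summands satisfy (5) with $M=2N$. Lemma 2.2 now gives (6).

Finally, take $n=\lceil AD\eta^{-1}\sqrt{\log(1/\eta)}\rceil$, with $A$ sufficiently large in terms of $\kappa$. The right side of (6) is then at most $\eta^2/4$. By Markov's inequality and (1), the diffusion distance of $f_\pi$ is at most $n$ with probability at least $3/4$. ∎

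The law of $\pi$ does not depend on $p$ or $\epsilon$, so the tolerance need not be known when the arrangement is chosen.

## 4 A parity obstruction

Fix an odd $D\ge5$ and put $d=D-1$. Form $G_{D,H}$ from a triangle by joining each corner to the roots of its own $d-1$ complete $d$-ary trees of height $H$. This graph is planar and non-bipartite, and $N=3d^{H+1}$ is even. Every edge has an endpoint of maximum degree $D$. Hence $P=I-L/D$, where in this section $L$ is the Laplacian of $G_{D,H}$ with unit conductances.

**Theorem 4.1 (No fast arrangement).** *On $G_{D,H}$, the inequality $\|yP^n\|_1\ge\epsilon N$ holds for every $y\in\{-1,1\}^V$ in each of the following cases.*

*(a) We have $0<\gamma<1-2/(D-1)$, the number $\epsilon$ is sufficiently small in terms of $D$ and $\gamma$, the height $H$ is sufficiently large in terms of $D,\gamma,\epsilon$, and $n\le\epsilon^{-\gamma}$.*

*(b) For an absolute constant $c>0$ and an integer $1\le h\le cD$, we have $\epsilon=c/(hd^h)$, $H\ge2h+1$, and $n\le cD/(2h\epsilon)$.*

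*In particular, if $f$ is uniform on half of the nodes, then $\mathsf{mindiff}_{1,\epsilon}(f)$ exceeds $\epsilon^{-\gamma}$ in case (a) and $cD/(2h\epsilon)$ in case (b).*

Part (a) shows that the exponent in Theorem 3.7 cannot be lowered, even if the constant is allowed to depend arbitrarily on $D$. Part (b) shows that the joint dependence $D/\epsilon$ is attained up to logarithmic factors. By Hölder's inequality, both conclusions hold for every $p$, with $\eta$ in place of $\epsilon$.

We first describe the slow modes. For a tree node $v$, let $T_v$ be the subtree rooted at $v$, and call the height of this subtree the height of $v$. The number of nodes of height $j\le H$ is

$$N_j=(d-1)N/d^{j+1}\ge\tfrac34Nd^{-j}.$$

For $v$ of height $j$, let $\theta_j$ be the least eigenvalue of the principal submatrix of $L$ on $T_v$. By Perron–Frobenius and symmetry, its eigenvector $\phi_v$ can be taken positive and depends only on height. Normalize $\phi_v$ to equal $1$ on the leaves of $T_v$, and extend it by zero. Write $1-e_j(t)$ for its value at height $t\le j$, and put $e_j(j+1)=1$.

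**Lemma 4.2 (Slow modes of a subtree).** *We have $0<\theta_j\le d^{-j}$ and $0\le\phi_v\le1$, and*

$$\sum_{t=0}^jd^{j-t}e_j(t)\le\frac{2j}d.\tag{7}$$

*As $j\to\infty$ with $d$ fixed,*

$$\sum_{t=0}^jd^{j-t}e_j(t)\le(1+o(1))\frac jd,\qquad\sum_{t=0}^jd^{j-t}\Big|e_j(t)-\frac{e_{j-1}(t)}d\Big|=o(1).\tag{8}$$

The proof is a direct computation, given in Appendix A.

*Proof of Theorem 4.1.* Fix $y$ and an integer $h\ge1$. Put $n_0=Dd^h/2$ and $\mathcal E=\|yP^{n_0}\|_1$. For each tree node define

$$F_v=\sum_{w\in T_v}y_w,\qquad a_v=\langle y,\phi_v\rangle,\qquad b_v=F_v-a_v.$$

Since $d$ is even, $|T_v|$ is odd. Thus **every surplus $F_v$ is an odd integer**. If $v$ has height $j$, then $|b_v|$ is at most the sum in (7). For a non-leaf $v$, let $\bar a_v$ be the average of $a_w$ over its children, and let

$$A_v=\sum_{w\text{ child of }v}|a_w-\bar a_v|.$$

**Siblings nearly agree.** If $w,w'$ are siblings of height $i$, then $\phi_w-\phi_{w'}$ is an eigenvector of $L$ with eigenvalue $\theta_i$, because the contributions at their parent cancel. For $i\ge h$, we have $(1-\theta_i/D)^{n_0}\ge1/2$. So if $v$ has height greater than $h$, the quantity $A_v$ is at most twice the same quantity computed from $yP^{n_0}$. It follows that

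$$A_v\le4\sum_{w\text{ child of }v}|\langle yP^{n_0},\phi_w\rangle|.$$

Subtrees of equal height are disjoint, and therefore

$$\sum_{v\text{ of height }i}A_v\le4\mathcal E\qquad(h<i\le H).\tag{9}$$

**Surpluses are small on average.** Let $S_i$ be the sum of $|F_v|$ over the nodes of height $i$. If $v$ has height $i+1$, its children have average surplus $(F_v-y_v)/d$. Since $F_w=a_w+b_w$ and $|b_w|\le2i/d$,

$$\sum_{w\text{ child of }v}|F_w|\le|F_v|+1+A_v+4i.$$

By (9), this gives $S_i\le S_{i+1}+4\mathcal E+(4i+1)N_{i+1}$ for $h\le i<H$.

Each $yP^k$ has entries in $[-1,1]$, so one step changes its total on $T_v$ by at most $2/D$. Hence $S_i\le\mathcal E+d^hN_i$ for every $i$. Apply this at $i=j+h+1$, and then use the previous inequality to descend to height $j$. For an absolute constant $C_0$, we obtain

$$S_j\le C_0\,j\,(\mathcal E+N_j/d)\qquad(h\le j,\ \ 2j+1\le H).\tag{10}$$

**Part (b).** Parity gives $S_h\ge N_h$. Take $c=1/(4C_0)$, so that $h\le cD$ implies $C_0h/d\le1/2$. Then (10) with $j=h$ gives

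$$\mathcal E\ge\frac{N_h}{2C_0h}\ge\frac{cN}{hd^h}=\epsilon N.$$

Since $n_0=cD/(2h\epsilon)$ and $P$ contracts $\ell_1$, this proves (b).

**Part (a): choosing a subtree.** Fix $\gamma<\gamma'<1-2/d$. Let $h$ be the least integer with $d^h\ge\epsilon^{-\gamma}$, put $j=\lceil h/\gamma'\rceil$, and assume $H\ge2j+1$. Since $n_0\ge\epsilon^{-\gamma}$, it suffices to rule out $\mathcal E<\epsilon N$. Suppose that this inequality holds. All asymptotic notation below refers to $\epsilon\to0$ and is uniform in $H$ and $y$.

We have $\mathcal E/N_j=O(\epsilon^{1-\gamma/\gamma'})$ and $j=O(\log(1/\epsilon))$, so $j\mathcal E=o(N_j)$. By (9), (10) and Markov's inequality, some node $v_0$ of height $j$ satisfies

$$|F_{v_0}|=O(j),\qquad\sum_{\substack{w\in T_{v_0}\\ \text{height}(w)>h}}A_w\le1.\tag{11}$$

Replacing $y$ by $-y$ if necessary, assume that $F_{v_0}>0$.

**A surplus persists.** Descend from $v_0$ for $s=j-h$ steps, each time choosing a child with the largest surplus. Call the nodes $v_0,\dots,v_s$, and write $X_t=F_{v_t}$. We have $X_{t+1}\ge(X_t-1)/d$. Induction and parity give

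$$X_t\ge1\quad\text{and}\quad X_t\ge X_0d^{-t}-1.\tag{12}$$

Let $v$ have height $i>h$. By the second estimate in (8) and the convention $e_{i-1}(i)=1$,

$$b_v=\frac{y_v}d+\frac1d\sum_{w\text{ child of }v}b_w+o(1).$$

It follows that $\bar a_v=F_v/d-b_v+o(1)$. Every child $w$ satisfies $F_w-b_w=a_w\le\bar a_v+A_v$, and hence

$$b_w-b_v\ge F_w-F_v/d-A_v-o(1).$$

Summing along the path and using (11), we obtain

$$b_{v_s}-b_{v_0}\ge\Big(1-\frac1d\Big)\sum_{t=1}^sX_t-\frac{X_0}d-o(j).$$

Put $t_0=\lceil\log_dX_0\rceil=O(\log j)$, which is less than $s$ for small $\epsilon$. The second inequality in (12) gives

$$\Big(1-\frac1d\Big)\sum_{t=1}^{t_0}X_t\ge\frac{X_0}d-1-t_0.$$

Using $X_t\ge1$ for the remaining terms, we conclude that

$$b_{v_s}-b_{v_0}\ge\frac{d-1}d\,(j-h)-o(j).$$

On the other hand, the first estimate in (8) gives $b_{v_s}-b_{v_0}\le(j+h)/d+o(j)$. Together these imply $h/j\ge1-2/d-o(1)$. This contradicts $h/j\to\gamma'<1-2/d$. ∎

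## 5 Connection to one-bit quantization

One-bit quantization replaces a real signal $\mu$ by a binary signal $x$ with nearly the same low-frequency part. On the line, a noise-shaping scheme of order $k$ writes $x-\mu$ as the $k$th difference of a bounded sequence. Its root-mean-square error below Laplacian eigenvalue $\delta$ is then $O(\delta^{k/2})$. Measured by this rate, the best order available on all graphs is two.

**Theorem 5.1 (The universal order of noise shaping).** *Let $\Pi_\delta$ and $r(\delta)$ refer to the Laplacian of a graph with unit conductances.*

*(a) Let $G$ be any connected graph with $N\ge3/\kappa$ nodes, and let $\mu\in[\kappa,1-\kappa]^V$. There is a random $x\in\{0,1\}^V$ such that, for all $\delta>0$,*

$$\mathbb E\|(x-\mu)\Pi_\delta\|^2\le C_\kappa\,\delta^2N\log\Big(1+\frac{r(\delta)}{\delta N}\Big)+\frac1N.$$

*The first term is at most $C_\kappa\min\{\delta\,r(\delta),\ \delta^2N\log(2+1/\delta)\}$. If $\mu$ has integer total, then $x$ has the same total and the term $1/N$ can be omitted.*

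*(b) For every $\beta>1$ there is a $D$ such that, for all sufficiently small $\delta$ and then all sufficiently large $H$, every $x\in\{0,1\}^V$ on $G_{D,H}$ satisfies*

$$\big\|\big(x-\tfrac12\mathbf 1\big)\Pi_\delta\big\|\ge\delta^\beta\sqrt N.$$

*Proof.* (a) Add a constant of absolute value at most $1/(2N)\le\kappa/6$ to $\mu$ so that its total is an integer. This affects only the constant mode and accounts for the term $1/N$. List the nodes by the Sekanina–Karaganis theorem, and cut the list into blocks with sizes in $[m,2m)$, where $m=\lceil3/\kappa\rceil$. Let $\tau_i$ be uniform on the $i$th block.

Let $\omega_i$ be the fractional part of the total of $\mu$ on the first $i$ blocks, and let $s_i$ be Bernoulli with mean $\omega_i$. The random vectors $(s_i-\omega_i)(\tau_i-\tau_{i+1})$ are $12m$-local. Couple them by Theorem 3.6 and add their sum to $\mu$. Each entry changes by at most $2/m\le2\kappa/3$. The resulting vector $\mu'$ therefore lies in $[0,1]^V$, and it has an integer total on every block.

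The points of $[0,1]^B$ with a given integer total form a polytope with binary vertices. By Carathéodory's theorem, the restriction of $\mu'$ to a block $B$ is thus the mean of a random binary vector with the same total and at most $|B|$ possible values. The differences between these vectors and their means are again $12m$-local. Couple them by Theorem 3.6, conditionally on $\mu'$, to obtain $x$. The bound follows from the two applications of (4). The estimates for its first term follow from $\log(1+a)\le a$ and Lemma 2.1.

(b) Choose an odd $D\ge5$ and $\gamma$ with $1/\beta<\gamma<1-2/d$. Put $y=2x-\mathbf 1$, $\epsilon=4\delta^\beta$ and $n=\lfloor\epsilon^{-\gamma}\rfloor$. Theorem 4.1(a) gives $\|yP^n\|\ge\epsilon\sqrt N$.

Orient the tree edges toward the triangle, and orient the triangle cyclically. Each node then has out-degree $1$ and in-degree at most $d$. Summing $2|u_vu_w|\le\sqrt d\,u_v^2+u_w^2/\sqrt d$ over the edges $v\to w$ shows that the adjacency matrix has norm at most $2\sqrt d$. Thus every eigenvalue of $P$ is at least $-2\sqrt d/D>-1$, and for small $\delta$,

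$$\epsilon\sqrt N\le\|yP^n\|\le\|y\Pi_\delta\|+e^{-n\delta/D}\sqrt N.$$

Since $\beta\gamma>1$, the product $n\delta$ grows like a positive power of $1/\delta$. The last term is therefore at most $\epsilon\sqrt N/2$ for small $\delta$. Hence $\|y\Pi_\delta\|\ge2\delta^\beta\sqrt N$, which is the claim. ∎

## Appendix A. Proof of Lemma 4.2

**The eigenvalue equation.** A proper principal submatrix of a connected Laplacian is positive definite, so $\theta_j>0$. Sum the eigenvalue equation over a subtree of $T_v$ of height $s\le j$. The internal edges cancel, leaving

$$e_j(s+1)-e_j(s)=\theta_j\sum_{i=0}^sd^{s-i}\big(1-e_j(i)\big).\tag{13}$$

The right side is positive. Hence $e_j$ increases from $e_j(0)=0$ to $e_j(j+1)=1$, and $0\le\phi_v\le1$. Taking $s=j$ and keeping only the term $i=0$ gives $\theta_j\le d^{-j}$.

**The uniform bound.** Let $m_s=1+d+\dots+d^s$ and $R(t)=\sum_{s<t}m_s$. Since $d\ge4$,

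$$R(t)\le\frac{d^{t+1}}{(d-1)^2}\le2d^{t-1}.$$

Summing (13) over $s<t$ gives

$$e_j(t)\le\theta_jR(t)\le2d^{t-1-j}.\tag{14}$$

Together with $e_j(0)=0$, this proves (7).

**The asymptotic bounds.** By (14), for $s\le j$ we have

$$\sum_{i=0}^sd^{s-i}e_j(i)\le2s\,d^{s-1-j}\le2j\,d^{-j-1}m_s.$$

Substituting into (13) and summing gives $e_j(t)=\theta_jR(t)\big(1+O(jd^{-j})\big)$, uniformly for $0\le t\le j+1$. Dividing by the case $t=j+1$ yields

$$e_j(t)=\frac{R(t)}{R(j+1)}\big(1+O(jd^{-j})\big).\tag{15}$$

The identity $R(t+1)=dR(t)+t+1$ implies $R(t)/R(j+1)\le d^{t-j-1}$. With $e_j(0)=0$, this proves the first estimate in (8).

The same identity and the bound $R(j+1)\ge d^j$ give $dR(j)/R(j+1)=1+O(jd^{-j})$. Applying (15) for both $j$ and $j-1$, with $d$ fixed, we obtain

$$\Big|e_j(t)-\frac{e_{j-1}(t)}d\Big|=O(jd^{-j})\,e_j(t)\qquad(0\le t\le j).$$

By (7), the second sum in (8) is $O(j^2d^{-j})=o(1)$. ∎
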